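# A Short Proof of the System Level Characterization of Nonlinear Closed-Loop Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly causal nonlinear discrete-time plant with additive disturbances under causal state feedback. Ho showed that its achievable closed-loop maps are exactly the causal solutions of one operator equation, and that each solution is realized by exactly one controller. His proof constructs the inverse of the disturbance-to-state map, builds a controller from it, and verifies that controller by an operator computation. We will prove the full theorem without the construction or the computation. Comparing two disturbances at the first time they differ shows that the prescribed input is already a causal function of the prescribed state. This function is the controller, and the inverse can then be read off the plant equation. The same argument decides realizability for restricted disturbance sets and for non-additive disturbances that enter the dynamics injectively.

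## I. Introduction

A closed loop depends on its controller in a complicated way, so it is often easier to design the closed-loop response first and recover the controller afterwards. For linear systems, this idea underlies disturbance feedback [1], [2] and system level synthesis [3]. A recent account of this family of methods is given in [4].

Ho [5, Theorem III.3] extended the system level approach to nonlinear discrete-time plants $\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w$ with strictly causal $\mathbf F$. He proved that a causal map $\mathbf\Psi=(\mathbf\Psi^x,\mathbf\Psi^u)$ from disturbances to states and inputs is achievable by causal state feedback if and only if $\mathbf\Psi^x=\mathbf F\mathbf\Psi+\mathbf I$, and that the controller must be $\mathbf\Psi^u(\mathbf\Psi^x)^{-1}$. The theorem has been used for systems with saturation [6], polynomial systems [7] and neural controllers [8], all of which quote it from [5].

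The arguments known to us begin by reconstructing the disturbance from the measurements. In [5] this is done through an inversion proposition for causal operators, and the output-feedback theorem of [9] rests on an extension of that proposition. The alternative is to run a copy of the plant inside the controller. It is used in [10, Theorem 2], where the controller is defined by a recursion, and in [8, Theorem 2], where the resulting response is verified by induction over time.

We will show that no reconstruction procedure is needed. After a restatement of what it means to realize $\mathbf\Psi$, the proof consists of two observations:

1. If $\mathbf\Psi$ solves the operator equation, two disturbances that first differ at time $s$ produce different states at time $s$. Hence the input is a causal function $\mathbf K$ of the state, and $\mathbf K$ realizes $\mathbf\Psi$.
2. Under any realizing $\mathbf K$, the plant equation reads $\mathbf w=\mathbf x-\mathbf F(\mathbf x,\mathbf K(\mathbf x))$. This formula is the inverse of $\mathbf\Psi^x$, and uniqueness follows.

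The theorem is Ho's, and the ingredients have precedents. That state and disturbance histories carry the same information is the basis of [1], [2]. Factoring one map through another that separates at least the same points is the set-theoretic form of the Doob–Dynkin lemma. Defining a controller by the desired trajectories recalls the canonical controller of behavioral theory [11]. For a given controller, the inverse of a closed-loop map is read off the loop equations in [9, Proposition 1]. Our contribution is to obtain the controller first, so that this last observation replaces the inversion proposition.

After fixing notation, we state the theorem in Section III and compare the proofs. The complete proof is in Appendix A and uses no cited result. Section IV covers the accompanying robust stability theorem of [5], and Section V applies the argument to more general disturbances.

## II. Preliminaries and Notation

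We write $\ell^n$ for the set of all sequences $\mathbf x=(x_0,x_1,\dots)$ in $\mathbb R^n$, and $x_{t:0}$ for the history $(x_t,\dots,x_0)$. For $1\le p\le\infty$ and a fixed norm $|\cdot|$ on $\mathbb R^n$, let $\|\mathbf x\|_p$ be the $p$-norm of $(|x_t|)_{t\ge0}$. We write $\mathbf x\in\ell_p$ when it is finite. The norm of a tuple of sequences is the sum of their norms.

### A. Causal Operators

An operator $\mathbf A$ between sequence spaces is *causal* if any two inputs that agree up to and including time $t$ have outputs that agree at time $t$. Equivalently, $\mathbf A(\mathbf x)_t=A_t(x_{t:0})$ for some *component functions* $A_t$. It is *strictly causal* if agreement of the inputs before time $t$ suffices. No continuity or other regularity is assumed.

### B. Sums and Products of Operators

Sums are taken pointwise, $\mathbf A\mathbf B$ denotes composition, $\mathbf I$ is the identity, and $(\mathbf A,\mathbf B)$ maps $\mathbf x$ to $(\mathbf A(\mathbf x),\mathbf B(\mathbf x))$. These operations preserve causality. If $\mathbf A$ is strictly causal and $\mathbf B$ is causal, then $\mathbf A\mathbf B$ is strictly causal.

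## III. Closed-Loop Maps and Realizing Controllers

A *plant* is a strictly causal operator $\mathbf F:\ell^n\times\ell^m\to\ell^n$, and a *controller* is a causal operator $\mathbf K:\ell^n\to\ell^m$. Their closed loop, with state $\mathbf x$, input $\mathbf u$ and disturbance $\mathbf w$, is

$$
\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w,\qquad \mathbf u=\mathbf K(\mathbf x). \tag{1}
$$

In components, $x_t=f_t(x_{t-1:0},u_{t-1:0})+w_t$ and $u_t=K_t(x_{t:0})$, where $f_0$ is a constant (zero in [5]). Given $\mathbf w$, these equations assign $x_0,u_0,x_1,u_1,\dots$ in turn, so (1) has exactly one solution.

**Definition III.1 (Closed-Loop Map).** The closed-loop map (CLM) $\mathbf\Phi[\mathbf F,\mathbf K]$ sends $\mathbf w\in\ell^n$ to the solution $(\mathbf x,\mathbf u)$ of (1).

**Definition III.2 (Realizability).** A controller $\mathbf K$ *realizes* an operator $\mathbf\Psi$ if $\mathbf\Psi=\mathbf\Phi[\mathbf F,\mathbf K]$. If such a controller exists, $\mathbf\Psi$ is *realizable*.

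**Theorem III.3 (Ho [5]).** Let $\mathbf F$ be a plant and let $\mathbf\Psi=(\mathbf\Psi^x,\mathbf\Psi^u):\ell^n\to\ell^n\times\ell^m$ be causal. Then $\mathbf\Psi$ is realizable if and only if it satisfies the *CLM equation*

$$
\mathbf\Psi^x=\mathbf F\mathbf\Psi+\mathbf I. \tag{2}
$$

In that case $\mathbf\Psi^x$ is a bijection of $\ell^n$ with causal inverse, and the only realizing controller is $\mathbf K=\mathbf\Psi^u(\mathbf\Psi^x)^{-1}$.

*Proof.* See Appendix A. ∎

The table shows how each task is handled in the original proof and in ours.

| Task | Proof in [5] | Appendix A |
|---|---|---|
| Find a controller | Prove an inversion proposition and apply it to $\mathbf\Psi^x$ | Compare two disturbances at one time and set $K_t(x_{t:0}):=u_t$ |
| Show that it realizes $\mathbf\Psi$ | Insert an operator identity into the loop equation and cancel terms | True by its definition |
| Show that $\mathbf\Psi^x$ has a causal inverse | Construct the inverse by a recursion, before the other two tasks | Read off $\mathbf I-\mathbf F(\mathbf I,\mathbf K)$ from (1), after the other two tasks |

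The original proof is itself short, so the saving lies in what has to be constructed and checked. Of the inversion proposition [5, Proposition III.1], only injectivity on histories is retained, and it takes one subtraction. We never have to solve $\mathbf\Psi^x(\mathbf w)=\mathbf x$ step by step. The only recursion left is the loop (1), which is needed to state the theorem.

### A. System Level Implementation

The proof specifies the controller by its values. The implementation proposed in [5] is recovered as follows.

**Definition III.4 (System Level Controller [5]).** Let $\mathbf\Psi$ be causal with $\mathbf\Psi^x-\mathbf I$ strictly causal. The controller $\mathrm{SL}[\mathbf\Psi^x,\mathbf\Psi^u]$ maps $\mathbf a$ to $\mathbf b$ through an internal state $\mathbf c$:

$$
c_t=a_t-\Psi^x_t(0,c_{t-1:0}),\qquad b_t=\Psi^u_t(c_{t:0}).
$$

Since $\Psi^x_t(c_{t:0})=c_t+\Psi^x_t(0,c_{t-1:0})$, these equations say that $\mathbf\Psi(\mathbf c)=(\mathbf a,\mathbf b)$. If $\mathbf K$ realizes $\mathbf\Psi$, then $(\mathbf a,\mathbf b)$ solves (1) with disturbance $\mathbf c$, and so $\mathbf b=\mathbf K(\mathbf a)$. Thus $\mathrm{SL}[\mathbf\Psi^x,\mathbf\Psi^u]$ computes the realizing controller.

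## IV. Robust Stability of the Closed Loop

The second theorem of [5] concerns maps that satisfy (2) only approximately. We include it so that both theorems are proved in one place. Connect the plant to $\mathrm{SL}[\mathbf\Psi^x,\mathbf\Psi^u]$ and add perturbations $\boldsymbol\delta=(\mathbf w,\mathbf d,\mathbf v)$:

$$
\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w,\qquad
\hat{\mathbf w}=\mathbf x+\mathbf v-(\mathbf\Psi^x-\mathbf I)(\hat{\mathbf w}),\qquad
\mathbf u=\mathbf\Psi^u(\hat{\mathbf w})+\mathbf d. \tag{3}
$$

At each time these equations assign $x_t$, $\hat w_t$ and $u_t$, in this order.

**Definition IV.1.** For $\gamma,\beta\ge0$, a causal operator $\mathbf A$ is *$(\gamma,\beta)$-incrementally finite gain (i.f.g.) $\ell_p$-stable* if

$$
\|\mathbf A(\mathbf a)-\mathbf A(\mathbf a')\|_p\le\gamma\|\mathbf a-\mathbf a'\|_p+\beta \tag{4}
$$

for all $\mathbf a,\mathbf a'\in\ell_p$. It is *finite gain $\ell_p$-stable at* $\mathbf a^*\in\ell_p$ if, for some $\gamma,\beta\ge0$, (4) holds with $\mathbf a'=\mathbf a^*$ for all $\mathbf a\in\ell_p$.

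**Theorem IV.2 (Ho [5]).** Let $\mathbf F$ be a plant and let $\mathbf\Psi$ be causal with $\mathbf\Psi^x-\mathbf I$ strictly causal. Suppose that $\mathbf F$ and $\mathbf\Psi$ are i.f.g. $\ell_p$-stable, and that the residual $\mathbf\Delta:=\mathbf F\mathbf\Psi+\mathbf I-\mathbf\Psi^x$ is $(\gamma,\beta)$-i.f.g. $\ell_p$-stable with $\gamma<1$. Then the map $\boldsymbol\delta\mapsto(\mathbf x,\mathbf u,\hat{\mathbf w})$ defined by (3) is finite gain $\ell_p$-stable at every $\boldsymbol\delta^*\in\ell_p$.

*Proof.* See Appendix B. ∎

**Remark IV.1.** We claim no new idea for this theorem. The proof uses Ho's equation for $\hat{\mathbf w}$ and replaces his inductive small-gain lemma by the classical truncation argument of Zames [12].

## V. Application to Restricted and Non-Additive Disturbances

Our construction of the controller does not use that $\mathbf\Psi^x$ is onto, so it also works when this fails. Let $X$, $U$, $W$ be nonempty sets of states, inputs and disturbance values, and let $\mathcal W\subseteq W^{\mathbb N}$ be any nonempty set of disturbance sequences. Consider the plant

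$$
x_t=g_t(x_{t-1:0},u_{t-1:0},w_t),\qquad x_0=g_0(w_0). \tag{5}
$$

A causal $\mathbf K:X^{\mathbb N}\to U^{\mathbb N}$ realizes $\mathbf\Psi:\mathcal W\to X^{\mathbb N}\times U^{\mathbb N}$ if $\mathbf\Psi(\mathbf w)$ is the closed-loop trajectory for every $\mathbf w\in\mathcal W$.

**Proposition V.1.** Suppose that each $g_t$ is injective in $w_t$ when its other arguments are fixed. A causal $\mathbf\Psi$ is realizable if and only if $\mathbf\Psi(\mathbf w)$ satisfies (5) for all $\mathbf w\in\mathcal W$. If $\mathbf\Psi$ is realizable and $U$ has at least two elements, the realizing controller is unique if and only if every finite state history occurs in $\mathbf\Psi^x(\mathbf w)$ for some $\mathbf w\in\mathcal W$.

*Proof.* Closed-loop trajectories are still unique. So $\mathbf K$ realizes $\mathbf\Psi$ exactly when (5) and $\mathbf\Psi^u=\mathbf K\mathbf\Psi^x$ hold on $\mathcal W$.

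Assume (5). If two disturbances in $\mathcal W$ first differ at time $s$, their trajectories under $\mathbf\Psi$ agree before $s$, and injectivity of $g_s$ makes their states differ at $s$. Hence $x_{t:0}$ determines $w_{t:0}$ and therefore $u_t$. The condition $\mathbf\Psi^u=\mathbf K\mathbf\Psi^x$ thus prescribes exactly one value of $K_t$ on each history that occurs, and leaves $K_t$ free on all others. Both claims follow. ∎

For state-space models on a finite horizon, the existence statement also follows from the recursive construction in [10, Section IV].

**Remark V.1.** Injectivity cannot be dropped. For the scalar plant $x_t=w_t^2$, the causal map with $(x_t,u_t)=(w_t^2,w_t)$ satisfies (5). It is not realizable on the set of all real sequences, since $\mathbf w$ and $-\mathbf w$ give the same states.

## VI. Conclusion

For a strictly causal plant with additive disturbances, a causal solution of the CLM equation already lists the values of its controller. The only thing to check is that this list is consistent, and the first time at which two disturbances differ settles that. Invertibility of the disturbance-to-state map, which is the starting point of the original proof, then follows from the loop equations, together with uniqueness of the controller.

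## References

[1] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

[2] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," arXiv:1306.0036.

[3] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system level approach to controller synthesis," *IEEE Transactions on Automatic Control*, 2019. arXiv:1610.04815.

[4] L. Furieri, S. Han, A. Martin, J. Yu, and J. Doyle, "Learning, adapting, and certifying control policies in system-level coordinates," arXiv:2612.12216.

[5] D. Ho, "A system level approach to discrete-time nonlinear systems," in *American Control Conference*, 2020, pp. 1625–1630. Numbering refers to arXiv:2004.08004.

[6] J. Yu and D. Ho, "Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach," in *American Control Conference*, 2020, pp. 968–973. arXiv:2006.12766.

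[7] L. Conger, J. S. Li, E. Mazumdar, and S. L. Brunton, "Nonlinear system level synthesis for polynomial dynamical systems," arXiv:2205.02187.

[8] L. Furieri, C. L. Galimberti, and G. Ferrari-Trecate, "Neural system level synthesis: Learning over all stabilizing policies for nonlinear systems," in *IEEE Conference on Decision and Control*, 2022. arXiv:2203.11812.

[9] C. L. Galimberti, L. Furieri, and G. Ferrari-Trecate, "Parametrizations of all stable closed-loop responses: From theory to neural network control design," arXiv:2412.19280.

[10] K. J. Kircher and K. M. Zhang, "Convexity and monotonicity in nonlinear optimal control under uncertainty," arXiv:1904.00987.

[11] A. J. van der Schaft, "Achievable behavior of general systems," *Systems & Control Letters*, vol. 49, 2003.

[12] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Transactions on Automatic Control*, vol. 11, 1966.

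## Appendix: Proofs of Theorem III.3 and Theorem IV.2

### A. Proof of Theorem III.3

By definition, a controller $\mathbf K$ realizes $\mathbf\Psi$ exactly when $\mathbf\Psi(\mathbf w)$ solves (1) for every $\mathbf w$, that is, when

$$
\mathbf\Psi^x=\mathbf F\mathbf\Psi+\mathbf I\qquad\text{and}\qquad\mathbf\Psi^u=\mathbf K\mathbf\Psi^x. \tag{6}
$$

*Necessity:* The first equation in (6) is (2).

*Sufficiency:* Assume (2), and let $(\mathbf x,\mathbf u)=\mathbf\Psi(\mathbf w)$ and $(\mathbf x',\mathbf u')=\mathbf\Psi(\mathbf w')$. If $\mathbf w$ and $\mathbf w'$ first differ at time $s$, strict causality of $\mathbf F\mathbf\Psi$ gives

$$
x_s-x'_s=w_s-w'_s\neq0 .
$$

So $x_{t:0}=x'_{t:0}$ forces $w_{t:0}=w'_{t:0}$, and hence $u_t=u'_t$ by causality. We may therefore set $K_t(x_{t:0}):=u_t$ for all $(\mathbf x,\mathbf u)$ in the range of $\mathbf\Psi$, and $K_t:=0$ on any other history. This controller satisfies (6).

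*Inverse and uniqueness:* If $\mathbf K$ is any controller realizing $\mathbf\Psi$, eliminating $\mathbf u$ from (1) gives, for all $\mathbf x,\mathbf w\in\ell^n$,

$$
\mathbf x=\mathbf\Psi^x(\mathbf w)\iff\mathbf w=\mathbf x-\mathbf F(\mathbf x,\mathbf K(\mathbf x)).
$$

Thus $\mathbf\Psi^x$ is a bijection with the causal inverse $\mathbf I-\mathbf F(\mathbf I,\mathbf K)$, and (6) yields $\mathbf K=\mathbf\Psi^u(\mathbf\Psi^x)^{-1}$. ∎

### B. Proof of Theorem IV.2

Fix $T\in\mathbb N$, and let $\|\mathbf a\|$ be the $p$-norm of $\mathbf a$ after its entries beyond time $T$ are set to zero. This number is always finite. A causal i.f.g. operator satisfies (4) with $\|\cdot\|$ in place of $\|\cdot\|_p$ for arbitrary sequences. Indeed, (4) applies to the truncated inputs, and truncating the inputs does not change the outputs up to time $T$.

Let $(\gamma_F,\beta_F)$ and $(\gamma_\Psi,\beta_\Psi)$ be the constants of $\mathbf F$ and $\mathbf\Psi$, and put $\mathbf z=(\mathbf x,\mathbf u)$. The last two equations of (3) say that

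$$
\mathbf z=\mathbf\Psi(\hat{\mathbf w})+(-\mathbf v,\mathbf d). \tag{7}
$$

The first then gives $\mathbf\Psi^x(\hat{\mathbf w})=\mathbf F(\mathbf z)+\mathbf w+\mathbf v$, or equivalently

$$
\hat{\mathbf w}=\mathbf\Delta(\hat{\mathbf w})+\mathbf e,\qquad
\mathbf e:=\mathbf w+\mathbf v+\mathbf F(\mathbf z)-\mathbf F(\mathbf\Psi(\hat{\mathbf w})).
$$

By (7), $\|\mathbf e\|\le(1+\gamma_F)\|\boldsymbol\delta\|_p+\beta_F$. Mark the signals produced by $\boldsymbol\delta^*$ with a star, and set

$$
r=\|\boldsymbol\delta-\boldsymbol\delta^*\|_p,\qquad
C=\beta+2\beta_F+2(1+\gamma_F)\|\boldsymbol\delta^*\|_p .
$$

Subtracting the equations for $\hat{\mathbf w}$ and $\hat{\mathbf w}^*$ and using $\|\boldsymbol\delta\|_p\le r+\|\boldsymbol\delta^*\|_p$, we obtain

$$
(1-\gamma)\|\hat{\mathbf w}-\hat{\mathbf w}^*\|\le\beta+\|\mathbf e\|+\|\mathbf e^*\|\le(1+\gamma_F)r+C .
$$

Equation (7) also gives $\|\mathbf z-\mathbf z^*\|\le\gamma_\Psi\|\hat{\mathbf w}-\hat{\mathbf w}^*\|+\beta_\Psi+r$. No constant depends on $T$, so letting $T\to\infty$ yields

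$$
\|(\mathbf z,\hat{\mathbf w})-(\mathbf z^*,\hat{\mathbf w}^*)\|_p
\le\left(1+\frac{(1+\gamma_\Psi)(1+\gamma_F)}{1-\gamma}\right)r+\beta_\Psi+\frac{(1+\gamma_\Psi)\,C}{1-\gamma}.
$$

This is finite gain $\ell_p$-stability at $\boldsymbol\delta^*$. ∎
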